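\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Z}{\mathbb Z}
\newcommand{\C}{\mathbb C}
\newcommand{\A}{\mathcal A}
\newcommand{\g}{\mathfrak g}
\newcommand{\Sm}{\mathsf S}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\ketbra}[2]{|#1\rangle\langle #2|}

\begin{document}
\title{Entropy from homogeneous dynamics: a converse to the second law for translation-invariant nearest-neighbour pulses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Translation-invariant local dynamics cannot lower the entropy density of an infinite lattice of finite-dimensional spins. We prove a converse, in every lattice dimension and for every spin dimension, including qubits. The only operations are pulses of arbitrary translation-invariant nearest-neighbour Hamiltonians. There is no addressing of sites, boundary, ancilla, catalyst or external randomness. An ergodic state can be brought arbitrarily close, on local observables, to a given translation-invariant state if and only if the entropy density of the target is not smaller. If it is strictly larger, the marginal of the target on a finite region is reached \emph{exactly}, provided it is interior to the set of translation-invariant marginals. For a product state $\rho^{\otimes\Z^D}$, the exactly reachable one-site marginals are given by the entropy and rank conditions of the exact catalytic entropy theorem. For non-ergodic translation-invariant initial states we find a complete one-parameter family of second laws. The pulse sequences are finite, but we give no bound on their length.
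\end{abstract}

\section{Introduction and results}

The solution of the exact catalytic entropy conjecture \cite{Boes,Wilming21} in Ref.~\cite{Wilming22} rests on the following property of the von Neumann entropy $H$ (logarithms have base $2$). Let $\rho,\rho'$ be density matrices on $\C^d$ with different spectra. Then some power $\rho^{\otimes n}$ majorizes a state with all one-body marginals equal to $\rho'$ precisely when
\begin{equation}\label{eq:cec}
H(\rho)<H(\rho')\qquad\text{and}\qquad \rank(\rho)\le\rank(\rho').
\end{equation}
The operation behind this statement is an unrestricted random unitary on all copies. A macroscopic body is manipulated by much weaker means, namely by varying fields and short-range couplings that are the same everywhere. We show that entropy still decides what these means can achieve.

Put a spin $\C^d$, $d\ge2$, on each site of $\Z^D$, $D\ge1$. Let $\A_\Lambda$ be the algebra of observables of a finite set $\Lambda$, let $\omega_\Lambda$ be the marginal of a state $\omega$ on $\Lambda$, and let $\tau_x$ be the translation by $x$. A state is \emph{invariant} if it is fixed by all translations, and \emph{ergodic} if it is extremal among the invariant states. The product states $\rho^{\otimes}:=\rho^{\otimes\Z^D}$ are ergodic. The entropy density of an invariant state is
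\[
s(\omega)=\lim_\Lambda \frac{H(\omega_\Lambda)}{|\Lambda|}=\inf_\Lambda \frac{H(\omega_\Lambda)}{|\Lambda|},
\]
where $\Lambda$ runs through cubes.

For a local operator $h$ write $\Sm(h)=\sum_x\tau_x(h)$. If $h$ is Hermitian, $L=\Sm(h)$ generates a time evolution $\alpha^L_t$ of the observables. A \emph{pulse} is the map $\alpha_1^{\Sm(h)}$ for a Hermitian $h$ supported on an edge $\{0,e_i\}$. A \emph{protocol} is a finite composition of pulses. We write $\omega\to\omega'$ if there are protocols $\alpha_n$ with $\omega(\alpha_n(a))\to\omega'(a)$ for every local observable $a$. Finally, $\mathcal T_\Delta$ denotes the convex set of marginals of invariant states on a finite set $\Delta$.

\begin{theorem}\label{thm:main}
Let $\omega$ be ergodic and let $\omega'$ be invariant.
\begin{enumerate}
\item[(a)] $\omega\to\omega'$ if and only if $s(\omega)\le s(\omega')$.
\item[(b)] If $s(\omega)<s(\omega')$ and $\omega'_\Delta$ lies in the relative interior of $\mathcal T_\Delta$, then there is a protocol $\alpha$ with $(\omega\circ\alpha)_\Delta=\omega'_\Delta$.
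\end{enumerate}
\end{theorem}

The interior condition holds for every $\Delta$ if $\omega'$ is an invariant Gibbs (KMS) state at non-zero temperature. For one-site marginals of product states the answer is complete, and it coincides with the catalytic one.

\begin{corollary}\label{cor:cec}
Let $\rho,\rho'$ be density matrices on $\C^d$ that are not unitarily equivalent. Some protocol turns $\rho^\otimes$ into a state whose one-site marginals are exactly $\rho'$ if and only if \eqref{eq:cec} holds.
\end{corollary}

Without ergodicity a single number no longer suffices. Every invariant state has a unique decomposition $\omega=\int\nu\,d\mu_\omega(\nu)$ into ergodic states. Put
\[
s_t(\omega)=\int\max\{s(\nu)-t,0\}\,d\mu_\omega(\nu),\qquad t\ge0,
\]
so that $s_0=s$.

\begin{theorem}\label{thm:general}
For invariant states, $\omega\to\omega'$ if and only if $s_t(\omega)\le s_t(\omega')$ for all $t\ge0$.
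\end{theorem}

For example, a product state of entropy density $\frac12\log d$ can be converted into the equal mixture of a pure product state and the maximally mixed state. The reverse conversion is impossible, although the entropy densities agree.

The method also shows that pulses can imitate any homogeneous dynamics of finite range on finitely many given states.

\begin{theorem}\label{thm:sim}
Let $L=\Sm(h)$ with $h$ local and Hermitian, let $t\in\mathbb R$, and let $\omega_1,\dots,\omega_r$ be invariant states. There is one sequence of protocols $\alpha_n$ with $\omega_i(\alpha_n(a))\to\omega_i(\alpha^L_t(a))$ for all $i$ and all local $a$.
\end{theorem}

If sites could be addressed, the ``if'' part of Theorem~\ref{thm:main}(a) would be an exercise in typicality. One would draw a grid of large cubes and apply a suitable unitary to each of them. Homogeneous pulses have no grid to refer to. The main work is to extract one from the fluctuations of the state itself, and to show that two-site terms suffice to act on its cubes.

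To state this, identify $\Sm(h)$ with the derivation $[\Sm(h),\cdot\,]$ of the local observables. These derivations form a Lie algebra, with $[\Sm(h),\Sm(h')]=\Sm(\sum_x[\tau_x(h),h'])$. Let $\g$ be the complex Lie subalgebra generated by the $\Sm(h)$ with $h$ supported on an edge.

\begin{lemma}[Tiling]\label{lem:tiling}
Let $\omega_1,\dots,\omega_r$ be invariant states, $\Lambda$ a cube and $\epsilon>0$. There are a protocol $\beta$ and a local projection $F$ commuting with $\A_\Lambda$ such that:
\begin{enumerate}
\item[(i)] The algebras $\tau_x(F\A_\Lambda)$, $x\in\Z^D$, commute with each other, and $F\tau_x(F)=0$ whenever $x\neq0$ and $\Lambda+x$ meets $\Lambda$.
\item[(ii)] $\Sm(Fh)\in\g$ for every traceless $h\in\A_\Lambda$.
\item[(iii)] $\big|\,|\Lambda|\,\omega_i(\beta(Fh))-\omega_i(h)\big|\le\epsilon\|h\|$ for all $i$ and all $h\in\A_\Lambda$.
\end{enumerate}
\end{lemma}

One should read $F$ as the event ``$\Lambda$ is a tile''. By (i), tiles are disjoint and operations inside them do not move them. By (ii), pulses generate all such operations. By (iii), the tiles cover most of the lattice, and the state inside a tile is nearly the original one. Section~\ref{sec:proof} derives the results from this lemma, which is proved in the appendix.

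\section{Thermodynamics and global control}

In the axiomatic thermodynamics of Lieb and Yngvason \cite{LY}, an adiabatic transition between equilibrium states is possible if and only if entropy does not decrease. For spin lattices the ``only if'' direction is old. Entropy density is conserved at finite times \cite{LR} and is upper semicontinuous, so it can only grow in a limit. Recent versions of this direction, and bounds on the work that local control can extract, are given in Refs.~\cite{Wreszinski,Chiba,HU}. Converse statements for ergodic states are known for thermal operations \cite{Faist}, which use a heat bath and are neither local nor homogeneous. Theorem~\ref{thm:main} gives the converse for a closed system, within the class of macroscopic operations of Ref.~\cite{Chiba}. We are not aware of an earlier result of this kind. One consequence is that, for ergodic $\omega$ and any local Hermitian $h$,
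\[
\inf_{\alpha\ \mathrm{protocol}}\omega(\alpha(h))=\min\{\nu(h):\nu\text{ invariant},\ s(\nu)\ge s(\omega)\}.
\]
Thus pulses extract, up to an arbitrarily small error, all the work per site that the second law permits. Starting from a pure product state, they approach the ground state energy density of every homogeneous Hamiltonian of finite range.

From the side of control theory this is not obvious. Kraus, Wolf and Cirac \cite{KWC} proved that homogeneous nearest-neighbour Hamiltonians on a ring are not universal. On a ring of even length they do not even generate all next-nearest-neighbour couplings. Theorem~\ref{thm:sim} is compatible with this because it concerns local expectation values in given states of the infinite lattice. Known schemes for universal computation with global pulses use a periodic pattern of species or a boundary \cite{Lloyd,Benjamin,Hu}. The closest one to our setting is due to Vollbrecht and Cirac \cite{VC}. It keeps translation invariance by creating pointers in superposition, but it uses auxiliary levels and a prescribed pure initial state. In our problem the initial state is arbitrary, and pure auxiliary levels would change the entropy balance.

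Several of our tools are borrowed. Selecting transitions by their frequency goes back to Lloyd \cite{Lloyd}. Recoding the data between conserved marker words is a standard device in symbolic dynamics and ergodic theory \cite{Hedlund,KS}, known for cellular automata as a conserved landscape \cite{TM}. The idea of passing from approximate to exact marginals at an interior point is from Ref.~\cite{Wilming22}. We have no convexity of the reachable set at our disposal, and use Brouwer's theorem in its place. The recent classification of Connes--St{\o}rmer Bernoulli shifts by entropy \cite{NP} is related in spirit. It concerns isomorphisms of von Neumann algebras, which need not come from any Hamiltonian.

\section{Open problems}

Our argument says nothing useful about the duration of a protocol. Already for product states, one would like to know how the shortest duration in Corollary~\ref{cor:cec} grows as the entropy gap closes.

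We use all two-site terms, including those that break reflection symmetry. With smaller sets of controls, such as Ising couplings and uniform fields, or terms that conserve a charge, there are further necessary conditions. It is open whether symmetries, charges and entropy then form a complete list. We also do not know whether Theorem~\ref{thm:sim} holds with $\alpha_n(a)\to\alpha^L_t(a)$ in norm.

\section{The proof}\label{sec:proof}

We use the following standard facts \cite{BR}. The function $s$ is affine and weak-$*$ upper semicontinuous, and $s(\omega)=\int s\,d\mu_\omega$. The local observables form a core for the generator of each $\alpha^L$. By Ref.~\cite{LR}, $s(\omega\circ\alpha^L_t)=s(\omega)$ for every invariant $\omega$. We also need the quantum Shannon--McMillan theorem \cite{BKSS}: for ergodic $\nu$ and every $0<c<1$, along growing cubes,
\begin{equation}\label{eq:SM}
\frac1{|\Lambda|}\log\min\{\rank(Q): Q\in\A_\Lambda\text{ a projection},\ \nu(Q)\ge c\}\longrightarrow s(\nu).
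\end{equation}

Call a family of protocols \emph{continuous} if it has a fixed number of pulses whose terms $h$ depend continuously on the parameter.

\begin{lemma}\label{lem:trotter}
For Hermitian $L\in\g$ there are continuous families of protocols $g_n(t)$, $t\in\mathbb R$, such that $g_n(t)(a)\to\alpha^L_t(a)$ in norm for every observable $a$, uniformly for bounded $t$.
\end{lemma}
\begin{proof}
The Hermitian elements of $\g$ arise from Hermitian edge terms by real linear combinations and brackets $i[L,M]$. So it suffices to pass from $L,M$ to $L+M$ and $i[L,M]$. Put $G(t)=\alpha^L_t\alpha^M_t$ in the first case and $G(t)=\alpha^L_{\sqrt t}\,\alpha^M_{\sqrt t}\,\alpha^L_{-\sqrt t}\,\alpha^M_{-\sqrt t}$ in the second. By Taylor expansion, the derivative of $G$ at $0$ on local observables is the desired generator. Since these form a core, Chernoff's product formula \cite[Thm.~III.5.2]{EN} shows that $G(t/n)^n$ converges strongly to the desired evolution, uniformly for bounded $t\geq 0$. Negative times are treated in the same way. Now replace each factor by its approximating protocols. Uniform convergence survives finite compositions, because all maps are isometries and the orbit of an observable over a bounded time interval is compact.
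\end{proof}

Fix a finite set $\Delta$. For a cube $\Lambda$ and $a\in\A_\Delta$ put
\[
Y=\{y:\Delta+y\subset\Lambda\},\qquad a_\Lambda=\frac1{|\Lambda|}\sum_{y\in Y}\tau_y(a),\qquad \eta_\Lambda=1-\frac{|Y|}{|\Lambda|}.
\]
Note that $\eta_\Lambda\to0$ as $\Lambda$ grows. Take $\beta$ and $F$ from Lemma~\ref{lem:tiling}. For a unitary $V\in\A_\Lambda$ of determinant one, let $\gamma_V$ be the conjugation $a\mapsto U^\dagger aU$ with the commuting product $U=\prod_x\tau_x(FV+1-F)$. Writing $V=e^{-ih}$ with $h$ Hermitian and traceless, we have $\gamma_V=\alpha_1^{\Sm(Fh)}$. By (ii) and Lemma~\ref{lem:trotter}, $\gamma_V$ is a limit of protocols. We claim that
\begin{equation}\label{eq:tile}
\big|\omega_i(\beta\gamma_V(a))-\omega_i(V^\dagger a_\Lambda V)\big|\le(2\epsilon+\eta_\Lambda)\|a\|
\end{equation}
for all such $V$ and all $a\in\A_\Delta$. Indeed, by (i), $E=\sum_{y\in Y}\tau_{-y}(F)$ is a projection that commutes with $a$ and is fixed by $\gamma_V$. Moreover
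\[
\gamma_V(Ea)=\sum_{y\in Y}\tau_{-y}\big(FV^\dagger\tau_y(a)V\big).
\]
In the invariant state $\omega_i\circ\beta$ this has expectation $|\Lambda|\,\omega_i(\beta(FV^\dagger a_\Lambda V))$, to which (iii) applies. Also by (iii), $1-E$ has expectation at most $\epsilon+\eta_\Lambda$. This proves \eqref{eq:tile}. It remains to choose $V$.

\begin{lemma}[Typicality]\label{lem:typ}
Let $\omega$ be invariant and let $\Lambda$ run through growing cubes.
\begin{enumerate}
\item[(a)] If $s(\nu)<t$ for $\mu_\omega$-almost all $\nu$, there are projections $Q_\Lambda\in\A_\Lambda$ of rank at most $2^{t|\Lambda|}$ with $\omega(Q_\Lambda)\to1$.
\item[(b)] If $s(\nu)>t$ for $\mu_\omega$-almost all $\nu$, then $\omega(Q_\Lambda)\to0$ for all projections $Q_\Lambda\in\A_\Lambda$ of rank $O(2^{t|\Lambda|})$.
\item[(c)] If $s(\omega)>t$ and $\epsilon>0$, then for large $\Lambda$ there is a subspace $W\subset(\C^d)^{\otimes\Lambda}$ of dimension at least $2^{t|\Lambda|}$ such that $|\langle\psi|a_\Lambda|\psi\rangle-\omega(a)|\le\epsilon\|a\|$ for all unit vectors $\psi\in W$ and all $a\in\A_\Delta$.
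\end{enumerate}
\end{lemma}
\begin{proof}
(a) Put $n=|\Lambda|$ and let $Q$ be the spectral projection of $\omega_\Lambda$ for the eigenvalues $\ge2^{-tn}$. Given an ergodic $\nu$ with $s(\nu)<t$, \eqref{eq:SM} gives $\delta>0$ and projections $P$ of rank at most $2^{(t-\delta)n}$ with $\nu(P)\to1$. The operator $T=Q^\perp PQ^\perp$ satisfies $\omega(T)\le2^{-\delta n}$ and $\nu(T)\ge|\nu(PQ^\perp)|^2=\nu(Q^\perp)^2-o(1)$. By data processing, the relative entropy obeys $H(\nu_\Lambda\|\omega_\Lambda)\ge\delta n\,\nu(T)-1$. On the other hand,
\[
\int H(\nu_\Lambda\|\omega_\Lambda)\,d\mu_\omega=H(\omega_\Lambda)-\int H(\nu_\Lambda)\,d\mu_\omega=o(n).
\]
Hence $\nu(Q^\perp)\to0$ in $\mu_\omega$-probability, and so $\omega(Q^\perp)\to0$.

(b) This follows from \eqref{eq:SM} and dominated convergence.

(c) Fix a cube $K$ with $\eta_K<\epsilon/4$. Pack $\Lambda$ with $n$ disjoint translates of $K$, where $n|K|/|\Lambda|\to1$. Let $W$ be spanned by the strings of $n$ eigenvectors of $\omega_K$ with prescribed frequencies, chosen to converge to the eigenvalues. The remaining sites are put in a fixed pure state. Then $\log\dim W=nH(\omega_K)-o(n)\ge t|\Lambda|$ for large $\Lambda$. Two distinct strings with equal frequencies differ in at least two places. Therefore the average of the $n$ copies of $a_K$, compressed to $W$, is a scalar, and this scalar tends to $\omega(a_K)=(1-\eta_K)\omega(a)$. The average differs from $a_\Lambda$ by at most $(\eta_K+o(1))\|a\|$.
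\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Suppose that $\omega\circ\alpha_n\to\omega'$. Protocols preserve ergodicity and $s$, so $s_t(\omega\circ\alpha_n)=s_t(\omega)$. Along a subsequence the measures $\mu_{\omega\circ\alpha_n}$ converge weakly to a measure $\mu$ on the invariant states, with barycentre $\omega'$. Upper semicontinuity and Jensen's inequality give
\[
s_t(\omega)\le\int\max\{s(\nu)-t,0\}\,d\mu(\nu)\le\int s_t(\nu)\,d\mu(\nu)=s_t(\omega').
\]
The last step uses the uniqueness of the ergodic decomposition.

Conversely, assume $s_t(\omega)\le s_t(\omega')$ for all $t\geq0$. This says that the law of $s$ under $\mu_\omega$ lies below its law under $\mu_{\omega'}$ in the increasing convex order. By Strassen's theorem \cite{Strassen}, there is then a coupling $(\nu,\nu')$ of $\mu_\omega$ and $\mu_{\omega'}$ with $\mathbb E[s(\nu')\,|\,s(\nu)]\ge s(\nu)$.

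Fix a cube $\Delta$ and a small $\theta>0$. Choose $t_0<0<t_1<\dots<t_J$ with gaps smaller than $\theta^2$ and $\log d-2\theta<t_J<\log d-\theta$, avoiding the atoms of $s(\nu)$. Put $t_{J+1}=\infty$. Let $\omega_j$ and $\omega'_j$ be the conditional means of $\nu$ and $\nu'$ given $t_{j-1}<s(\nu)<t_j$, omitting events of probability zero. Then $\omega$ and $\omega'$ are mixtures of the $\omega_j$ and $\omega_j'$ with the same weights, and $s(\omega'_j)\ge t_{j-1}$.

For $j\le J$ let $\omega_j''$ be the mixture of $\omega_j'$ with weight $1-\theta$ and the maximally mixed state with weight $\theta$. Then $s(\omega''_j)\ge t_{j-1}+\theta^2>t_j$. Take $Q_j$ from Lemma~\ref{lem:typ}(a) for $\omega_j$ and $t_j$, and put
\[
R_j=(Q_1\vee\dots\vee Q_j)-(Q_1\vee\dots\vee Q_{j-1}).
\]
These projections are mutually orthogonal, and $\omega_j(R_j)\to1$ by parts (a) and (b). Take $W_j$ from part (c) for $\omega_j''$, with accuracy $\theta$ and an exponent larger than $t_j$. For large $\Lambda$ we have $\dim W_j\ge\sum_{i\le j}\rank(R_i)$. Proceeding in the order of $j$, we can therefore choose one unitary $V$ of determinant one that maps the range of each $R_j$ into $W_j$.

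Apply Lemma~\ref{lem:tiling} to the $\omega_j$. By \eqref{eq:tile} there is a protocol $\alpha$ such that $(\omega_j\circ\alpha)_\Delta$ is within $O(\theta)$ of $(\omega'_j)_\Delta$ for all $j\le J$. For $j=J+1$, both $\omega_j\circ\alpha$ and $\omega_j'$ have entropy density at least $\log d-2\theta$. By Pinsker's inequality their marginals on $\Delta$ are within $O(\sqrt{\theta|\Delta|})$ of the maximally mixed state. Since $\theta$ and $\Delta$ are arbitrary, $\omega\to\omega'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sim}]
Let $V$ be the evolution for time $t$ under the terms of $L$ inside $\Lambda$, with its phase adjusted. Then $\omega_i(V^\dagger a_\Lambda V)\to\omega_i(\alpha_t^L(a))$ as $\Lambda$ grows. Now use \eqref{eq:tile}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For ergodic $\omega$ we have $s_t(\omega)=\max\{s(\omega)-t,0\}$, while always $s_t(\omega')\ge\max\{s(\omega')-t,0\}$. So (a) is a special case of Theorem~\ref{thm:general}.

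For (b), let $r=\dim\mathcal T_\Delta$. Choose invariant states $\nu_0,\dots,\nu_r$ whose marginals span an $r$-simplex with $\omega'_\Delta$ in its interior. After mixing them with a large weight of $\omega'$, we may assume $s(\nu_i)>s(\omega)$. The simplex contains a closed trace-norm ball $\mathcal B$ of some radius $\delta>0$ around $\omega'_\Delta$, taken in the affine hull of $\mathcal T_\Delta$. By Lemma~\ref{lem:typ}(a) and (c), for a large cube $K$ there are traceless Hermitian $h_i\in\A_K$ with
\[
|\omega(e^{ih_i}a_Ke^{-ih_i})-\nu_i(a)|\le\epsilon\|a\|,\qquad a\in\A_\Delta .
\]
Let $\Lambda$ be a cube made of $n$ translates of $K$, and let $h_i^{(j)}$ be the copy of $h_i$ on the $j$-th one. For $z\in\mathcal B$, cut $[0,n]$ into consecutive intervals $I_0,\dots,I_r$ whose lengths are proportional to the barycentric coordinates of $z$. Let $t_{ij}(z)$ be the length of $I_i\cap[j-1,j]$, and put
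\[
V(z)=\prod_{j=1}^n\prod_{i=0}^r\exp\big(-\mathrm i\,t_{ij}(z)\,h_i^{(j)}\big).
\]
On all but at most $r$ of the small cubes, $V(z)$ acts as one of the unitaries chosen above. Hence
\[
|\omega(V(z)^\dagger a_\Lambda V(z))-\Tr[za]|\le(\epsilon+\eta_K+2r/n)\|a\|.
\]
The map $\gamma_{V(z)}$ is a composition of finitely many fixed evolutions from $\g$, run for the continuous times $t_{ij}(z)$. Neither $\beta$ nor $F$ depends on $z$. Taking $\epsilon$ small and $K,n$ large, \eqref{eq:tile} and Lemma~\ref{lem:trotter} therefore give a continuous family of protocols $\alpha_z$ such that $\phi(z)=(\omega\circ\alpha_z)_\Delta$ satisfies $\|\phi(z)-z\|_1\le\delta/2$ on $\mathcal B$. Since $\phi(z)\in\mathcal T_\Delta$, the continuous map $z\mapsto\omega'_\Delta+z-\phi(z)$ sends $\mathcal B$ into itself. By Brouwer's theorem it has a fixed point, and there $\phi(z)=\omega'_\Delta$.
\end{proof}

We can now justify the remark on Gibbs states. If $\omega'_\Delta$ is not interior, then $\omega'$ minimizes a non-constant function $\nu\mapsto\nu(h)$ on the invariant states. The minimizers are exactly the invariant ground states of $\Sm(h)$ \cite[Thm.~6.2.58]{BR}. The GNS vector of a KMS state is separating, so the modular conjugation reverses the sign of the non-negative GNS Hamiltonian of $\Sm(h)$. This Hamiltonian then vanishes, the evolution is trivial, and every state is a ground state. This contradicts the choice of $h$.

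\begin{proof}[Proof of Corollary~\ref{cor:cec}]
Assume \eqref{eq:cec}. An on-site pulse moves the support of $\rho$ into that of $\rho'$. Apply Theorem~\ref{thm:main}(b) with $\Delta=\{0\}$ and with the support of $\rho'$ as the spin space, and extend the two-site terms by zero.

Conversely, let $\alpha$ be a protocol with $(\rho^\otimes\circ\alpha)_{\{0\}}=\rho'$. For a density matrix $\sigma$ supported in the support of $\rho$, put $\sigma'=(\sigma^\otimes\circ\alpha)_{\{0\}}$. Then $H(\sigma')\ge s(\sigma^\otimes\circ\alpha)=H(\sigma)$, and in particular $H(\rho')\ge H(\rho)$. Let $\varphi^\Lambda$ be the product state with $\sigma$ on $\Lambda$ and $\rho$ elsewhere. It is dominated by a multiple of $\rho^\otimes$, so the one-site marginals of $\varphi^\Lambda\circ\alpha$ are supported in the support of $\rho'$. Deep inside $\Lambda$ they approach $\sigma'$, so the same holds for $\sigma'$. Taking $\sigma$ maximally mixed on the support of $\rho$ gives $\rank(\rho)\le\rank(\rho')$.

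Suppose that $H(\rho)=H(\rho')$. Then $\rho^\otimes\circ\alpha$ saturates subadditivity on all cubes and equals $\rho'^\otimes$. The relative entropy of states is invariant under automorphisms, monotone under restriction, and superadditive with respect to a product state \cite{OP}. Thus
\[
|\Lambda|\,H(\sigma\|\rho)=H(\varphi^\Lambda\circ\alpha\,\|\,\rho'^\otimes)\ge\sum_{x\in\Lambda}H\big((\varphi^\Lambda\circ\alpha)_{\{x\}}\,\|\,\rho'\big),
\]
and in the limit $H(\sigma'\|\rho')\le H(\sigma\|\rho)$. For $0<\theta<1$ we have
\[
\log\Tr[\rho^\theta]=\max_\sigma\big[(1-\theta)H(\sigma)-\theta H(\sigma\|\rho)\big],
\]
so $\Tr[\rho^\theta]\le\Tr[\rho'^\theta]$. The protocol $\alpha^{-1}$ gives the opposite inequality. Hence $\rho$ and $\rho'$ have the same spectrum, which was excluded.
\end{proof}

The ``if'' part of the corollary also holds on all sufficiently large tori, with the number and strengths of the pulses bounded independently of the size. Indeed, by the Lieb--Robinson bound the torus version of $\phi$ converges uniformly to $\phi$, and the same fixed point argument applies. So the majorization in the main lemma of Ref.~\cite{Wilming22} can be realized by a single homogeneous nearest-neighbour evolution.

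\begin{thebibliography}{99}
\bibitem{Boes} P.~Boes, J.~Eisert, R.~Gallego, M.~P.~M\"uller and H.~Wilming, ``Von Neumann entropy from unitarity'', Phys. Rev. Lett. {\bf 122}, 210402 (2019).
\bibitem{Wilming21} H.~Wilming, ``Entropy and reversible catalysis'', Phys. Rev. Lett. {\bf 127}, 260402 (2021).
\bibitem{Wilming22} H.~Wilming, ``Correlations in typicality and an affirmative solution to the exact catalytic entropy conjecture'', Quantum {\bf 6}, 858 (2022), arXiv:2205.08915.
\bibitem{LY} E.~H.~Lieb and J.~Yngvason, ``The physics and mathematics of the second law of thermodynamics'', Phys. Rep. {\bf 310}, 1 (1999).
\bibitem{LR} O.~E.~Lanford and D.~W.~Robinson, ``Statistical mechanics of quantum spin systems. III'', Commun. Math. Phys. {\bf 9}, 327 (1968).
\bibitem{Wreszinski} W.~F.~Wreszinski, ``Dynamics of states of infinite quantum systems as a cornerstone of the second law of thermodynamics'', arXiv:2601.22863.
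\bibitem{Chiba} Y.~Chiba, Y.~Yoneta, R.~Hamazaki and A.~Shimizu, ``Second law of thermodynamics in closed quantum many-body systems'', arXiv:2602.06657.
\bibitem{HU} A.~Hokkyo and M.~Ueda, ``Work extraction from quantum many-body systems across a thermodynamic hierarchy'', arXiv:2608.31001.
\bibitem{Faist} P.~Faist, T.~Sagawa, K.~Kato, H.~Nagaoka and F.~G.~S.~L.~Brand\~ao, ``Macroscopic thermodynamic reversibility in quantum many-body systems'', Phys. Rev. Lett. {\bf 123}, 250601 (2019).
\bibitem{KWC} C.~V.~Kraus, M.~M.~Wolf and J.~I.~Cirac, ``Quantum simulations under translational symmetry'', Phys. Rev. A {\bf 75}, 022303 (2007).
\bibitem{Lloyd} S.~Lloyd, ``A potentially realizable quantum computer'', Science {\bf 261}, 1569 (1993).
\bibitem{Benjamin} S.~C.~Benjamin, ``Schemes for parallel quantum computation without local control of qubits'', Phys. Rev. A {\bf 61}, 020301 (2000).
\bibitem{Hu} H.-Y.~Hu et al., ``Universal dynamics with globally controlled analog quantum simulators'', arXiv:2508.19075.
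\bibitem{VC} K.~G.~H.~Vollbrecht and J.~I.~Cirac, ``Reversible universal quantum computation within translation-invariant systems'', Phys. Rev. A {\bf 73}, 012324 (2006).
\bibitem{Hedlund} G.~A.~Hedlund, ``Endomorphisms and automorphisms of the shift dynamical system'', Math. Systems Theory {\bf 3}, 320 (1969).
\bibitem{KS} M.~Keane and M.~Smorodinsky, ``Bernoulli schemes of the same entropy are finitarily isomorphic'', Ann. Math. {\bf 109}, 397 (1979).
\bibitem{TM} T.~Toffoli and N.~Margolus, ``Invertible cellular automata: a review'', Physica D {\bf 45}, 229 (1990).
\bibitem{NP} R.~Nicoara and S.~Popa, ``Connes--St{\o}rmer Bernoulli shifts of same entropy are isomorphic'', arXiv:2612.17299.
\bibitem{BR} O.~Bratteli and D.~W.~Robinson, \emph{Operator Algebras and Quantum Statistical Mechanics}, Vols.~1 and 2, 2nd ed., Springer (1987, 1997).
\bibitem{BKSS} I.~Bjelakovi\'c, T.~Kr\"uger, R.~Siegmund-Schultze and A.~Szko{\l}a, ``The Shannon--McMillan theorem for ergodic quantum lattice systems'', Invent. Math. {\bf 155}, 203 (2004).
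\bibitem{EN} K.-J.~Engel and R.~Nagel, \emph{One-Parameter Semigroups for Linear Evolution Equations}, Springer (2000).
\bibitem{Strassen} V.~Strassen, ``The existence of probability measures with given marginals'', Ann. Math. Statist. {\bf 36}, 423 (1965).
\bibitem{OP} M.~Ohya and D.~Petz, \emph{Quantum Entropy and Its Use}, Springer (1993).
\bibitem{KW} Y.~Katznelson and B.~Weiss, ``Commuting measure-preserving transformations'', Israel J. Math. {\bf 12}, 161 (1972).
\end{thebibliography}

\appendix
\section{The construction of the tiling and the pulses}

We prove Lemma~\ref{lem:tiling}. Long constant words, which are rare, serve as markers. We first show that $\g$ can address any site relative to the neighbouring markers. We then freeze a small fraction of the sites, whose contents give the remaining sites labels that we call colours. Finally the tiles are placed by a local function of the colours.

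\subsection{Filters}

Fix an orthonormal basis of $\C^d$, and call its labels $0,\dots,d-1$ \emph{letters}. The algebra $\g$ does not depend on this choice. It is closed under adjoints, reflections of the lattice and permutations of the letters. A \emph{configuration} $\xi$ assigns a letter to each site. Words are read along \emph{rows}, that is, in the direction $e_1$, and a \emph{run} is a stretch of equal letters. The operator $N(w)=\Sm(\ketbra ww)$ counts the occurrences of a word $w$.

A \emph{flip} is a configuration together with a change of the letter at the origin. We write $u(a\to b)v$ for the set of flips that change $a$ to $b$ and have the word $u$ immediately to the left and $v$ immediately to the right. Let $A$ be a set of flips from $a$ to $b$, defined by conditions on finitely many sites. Let $t_A$ be the local operator that performs the flip on configurations satisfying these conditions and annihilates the others. Put $T_A=\Sm(t_A)$, and call $A$ \emph{available} if $T_A\in\g$. Availability is preserved by reversing the flips, by finite disjoint unions and by removing an available subset.

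If $N=\Sm(h)$ with $h$ diagonal, each flip changes $N$ by a finite amount $\partial N$, and
\[
[N,T_A]=\sum_\lambda\lambda\,T_{A\cap\{\partial N=\lambda\}} .
\]
Applying polynomials in $[N,\cdot\,]$ shows the following. \emph{If $A$ is available and $N\in\g$ is diagonal, then each set $A\cap\{\partial N=\lambda\}$ is available.} We call this filtering by $N$. For example, $l(a\to b)$ is available by the definition of $\g$. On this set $\partial N(ar)$ equals a constant minus $[\xi_{e_1}=r]$, where $[\,\cdot\,]$ denotes the indicator of a condition. So in any available subset of $l(a\to b)$ we may also prescribe the right neighbour.

\begin{lemma}\label{lem:runs}
For letters $a\ne b$ and $i,j\ge1$, the algebra $\g$ contains
\[
C_i^{ab}=N(a^i)-N(b^i)\qquad\text{and}\qquad B^{ab}_{i,j}=N(a^ib^j)-N(a^jb^i).
\]
If $a,b,c$ are distinct letters, then $a^i(b\to c)$ is available.
\end{lemma}
\begin{proof}
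Let $n\ge2$ and suppose that $C_i^{ab}\in\g$ for all $i\le n$ and all $a\neq b$, as is true for $n=2$. For a flip in $a(b\to a)b$ let $I,J\ge1$ be the lengths of the runs to the left and right of the origin. Then
\[
\partial C_i^{ab}=[I\ge i-1]+[J\ge i-1].
\]
Filtering therefore prescribes the unordered pair of $\min\{I,n-1\}$ and $\min\{J,n-1\}$. With $W_{ij}=T_{a^i(b\to a)b^j}$ it follows that $W_{ij}+W_{ji}\in\g$ for $1\le i,j\le n-1$. Next,
\begin{equation}\label{eq:wall}
[W_{ij},W_{11}^\dagger]=N(a^{i+1}b^j)-N(a^ib^{j+1}).
\end{equation}
The right side comes from terms that flip the same site. Suppose that a term of $W_{11}^\dagger$ flips a different site in the support of a term of $W_{ij}$. Then both products vanish, because the intermediate configuration would need a second boundary between $a$ and $b$ inside this support. All other pairs of terms commute. Summing \eqref{eq:wall} over $i+j=n$ with $i,j\ge m$ gives $B^{ab}_{n+1-m,m}\in\g$. Thus $B^{ab}_{i,j}\in\g$ whenever $i+j=n+1$.

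Let $c$ be a third letter, if there is one. On $a(b\to c)r$ with $r\ne b$, the increment $\partial B^{ab}_{n,1}$ is $-1$ if the origin is preceded by $a^n$, and $0$ otherwise. So $a^n(b\to c)r$ is available. For $r=b$ apply this to the reversed flips. Hence $A=a^n(b\to c)$ is available, and
\[
[T_A,T_A^\dagger]=N(a^nc)-N(a^nb)\in\g.
\]
Here terms at different sites commute, since neither changes the positions of the letter $a$. By reflection and a permutation of letters, also $N(cb^n)-N(ab^n)\in\g$. For every $d\ge2$ we conclude that
\[
C^{ab}_n-C^{ab}_{n+1}=\sum_{c\ne a}N(a^nc)-\sum_{c\ne b}N(cb^n)\in(d-1)B^{ab}_{n,1}+\g=\g.\qedhere
\]
\end{proof}

\subsection{Addressing sites between markers}

Fix $k\ge7$. A \emph{marker} is an occurrence of $0^k$ if $d\ge3$, and an occurrence of $0^k$ or $1^k$ if $d=2$. A \emph{block} is a maximal interval of a row that meets no marker. The \emph{depth} of a site in a block is its distance from the nearest marker on the left, and is infinite if there is none.

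A flip is \emph{admissible} if it neither creates nor destroys a marker. The admissible part of an available set of flips from $a$ to $b$ is available. For $d=2$ it is selected by $\partial C_k^{01}=0$. For $d\ge3$ it is selected by $\partial C^{0c}_k=0$ with $c\notin\{a,b\}$ if $0\in\{a,b\}$, and it is the whole set otherwise. \emph{From now on all flips are admissible}, and $u(a\to b)v$ denotes only the admissible flips with this context.

\begin{lemma}[Addressing]\label{lem:address}
Let $uav$ be a finite block together with the $k$ marker letters on each side, where $a$ lies in the block. Then $u(a\to b)v$ is available. So is its subset on which the letter at any one lattice neighbour of the origin is prescribed.
\end{lemma}

\begin{proof}
Call a word \emph{rooted} if it begins with a marker and contains no other. Its \emph{height} is its length minus $k$. Suppose that the site of an admissible flip lies in an occurrence of a rooted word $w$, before or after the flip. Then this occurrence begins with the marker at the left end of the site's block, because any later marker would have to pass through the site. So $\partial N(w)$ depends only on that one position of $w$, and it vanishes if the depth exceeds the height of $w$.

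Let $A=u(a\to b)w$ be available, where $u$ is rooted and $w$ contains no marker. Flips of $A$ and their reverses occur at only one depth. Whether they apply depends only on the markers and on the letters of the block concerned. Hence $\tau_x(t_A)$ commutes with $t_A^\dagger$ for $x\ne0$, and
\[
Z_A=[T_A,T_A^\dagger]=\Sm(t_At_A^\dagger-t_A^\dagger t_A)\in\g
\]
is diagonal. This gives two rules.

\emph{Intersections.} Each block contributes $-1$, $0$ or $1$ to $Z_A$, and a flip has $\partial Z_A=2$ exactly when it lies in $A$. So the intersection of $A$ with any available set is available.

\emph{Partners.} Let $w$ be a single non-zero letter if $d\ge3$, and a word $c^J\bar c$ with $J\ge1$ and $\bar c=1-c$ if $d=2$. Let $w_1$ be its first letter. Suppose that $uaw$ and $ubw$ are rooted and that $u(a\to b)w_1$ is available. Then $A=u(a\to b)w$ is available. Indeed, for $d=2$ the left context is known, so the increments $\partial C^{01}_i$ determine the length of the run on the right. The choice of $w$ makes the flip admissible in every occurrence of $uaw$, and its reverse in every occurrence of $ubw$. Therefore
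\[
Z_A=N(ubw)-N(uaw)\in\g.
\]
In this situation we write $uaw\sim ubw$.

We will prove the following claim: \emph{$u(a\to b)s$ is available for every rooted $u$ and all letters $a\ne b$ and $s$.} The lemma follows by intersecting such a set with a reflected one, and with the available set of flips from $a$ to $b$ that have a prescribed neighbour.

We use induction on the depth. If the claim holds at all depths up to $j$, then by subtraction the flips of depth greater than $j$ in any set $l(a\to b)s$ form an available set. We call these the \emph{deep} flips. Let $u$ be rooted of height $j$ with last letter $a$. We note:
\begin{itemize}
\item[$(*)$] If $ur\sim\tilde ur$, then the deep flips in $a(r\to r')s$ with $\partial(N(\tilde ur)-N(ur))=1$ are exactly $u(r\to r')s$.
\end{itemize}

\medskip\noindent\emph{The case $d\ge3$.} At depth $1$ an admissible flip does not involve the letter $0$, and Lemma~\ref{lem:runs} applies. For the step to $u(r\to r')s$ we may assume $r\ne0$, after reversing the flips if necessary. Let $\tilde u$ be $u$ with its last letter replaced by a letter other than $0$ and $a$. Then $ur\sim\tilde ur$, and $(*)$ applies.

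\medskip\noindent\emph{The case $d=2$, from depth $j\ge2$ to $j+1$.} Put $b=\bar a$. It suffices to treat one of $u(a\to b)s$ and $u(b\to a)s$.

If $u$ ends in $aaa$ or $bba$, then $j\ge3$. Let $\tilde u$ be $u$ with its second-to-last letter changed. Then $ub\sim\tilde ub$, and $(*)$ gives $u(b\to a)s$.

If $u$ ends in $baa$ or $aba$, let $\tilde u$ be $u$ with its last letter changed. Then $uw\sim\tilde uw$ for $w\in\{ba,ab,aab\}$, since the runs affected have length at most $4$. Put $Z_w=N(\tilde uw)-N(uw)$. The deep flips in $a(a\to b)a$ with $\partial Z_{ba}=-1$ are exactly $u(a\to b)a$. The deep flips in $a(a\to b)b$ with $\partial Z_{ab}=1$ are $u(a\to b)b$ and $\tilde ua(a\to b)b$. These two sets are separated by $\partial Z_{aab}$, which is $0$ on the first and $-1$ on the second.

\medskip\noindent\emph{The case $d=2$, depth $2$.} There are no admissible flips of depth $1$. By symmetry let the marker be $m=1^k$. We need $m0(0\to1)0$ and $m0(0\to1)1$.

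\emph{Step 1.} On $0(0\to1)0$ and for $j=2,3$, the increment $\partial B^{10}_{k,j}$ is $-1$ if the flip destroys an occurrence of $m0^j$, and $0$ otherwise. So $m0(0\to1)0$ and $m00(0\to1)0$ are available. This gives
\begin{equation}\label{eq:p1}
m0001\sim m0101,\qquad m000\,0^J1\sim m001\,0^J1\quad(1\le J\le3).
\end{equation}

\emph{Step 2.} The flips in $1(1\to0)1$ that raise $N(m0101)-N(m0001)$ by one are $m01(1\to0)1$. Hence $m011\,1^{J-1}0\sim m010\,1^{J-1}0$ for $2\le J\le k-2$. The flips in $0(0\to1)1$ that raise $N(m011\,1^{J-1}0)-N(m010\,1^{J-1}0)$ by one are $m0(0\to1)1^J0$. Larger $J$ are not admissible, so only $m0(0\to1)10$ remains.

\emph{Step 3.} The flips in $0(0\to1)0$ that raise $N(m00101)-N(m00001)$ by exactly one are $m0(0\to1)001$ and $m0010(0\to1)0$. The former are excluded by first removing $m0(0\to1)0$. So the latter set is available, and
\begin{equation}\label{eq:p2}
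m001\,0^J1\sim m00101\,0^{J-2}1\quad(4\le J<k).
\end{equation}

\emph{Step 4.} By \eqref{eq:p1} and \eqref{eq:p2}, each word $v_J=m001\,0^J1$ with $1\le J<k$ has a partner $\tilde v_J$ that ends in $001$ and has no $11$ after the marker. Put $Z_J=N(\tilde v_J)-N(v_J)$. The set $10(0\to1)10$ is available, being the part of $0(0\to1)1$ with $\partial C_3^{01}=0$. None of its flips creates $\tilde v_J$. So within this set, $\partial Z_J=1$ selects the flips that destroy $v_J$. These are $m0(0\to1)1\,0^J1$ and, only for $J=2$, also $m0010(0\to1)10$. For $J=2$ the two sets are separated by $\partial Z_1$, which is $0$ on the first and $-1$ on the second. Finally, $m0(0\to1)1\,0^k$ is selected by $\partial B^{10}_{k,2}=-2$. Together these sets make up $m0(0\to1)10$.
\end{proof}

\subsection{Gates controlled by colours}

Fix integers $3\le q<p$ with $k\ge2p+2q$, and an offset $o\in\{0,\dots,p-1\}$. In each finite block, the intervals of depths $[o+np,\,o+np+q-1]$ are called \emph{separators}. The intervals between consecutive separators are \emph{cells}. A site is \emph{active} if it lies in a cell whose two adjacent separators are contained in the block and are both non-constant.

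A marker that meets such a cell would contain one of the two separators. So the letters at active sites can be changed at will without changing the markers or the set of active sites. The \emph{colour} of an active site consists of its depth and of the word formed by its block and the two adjacent markers, with the active letters left blank. Changing active letters does not change any colour.

Let $P_\kappa$ be the local diagonal projection onto ``the origin is active and has colour $\kappa$''. For a map $\chi$ from a finite set $X$ to the colours, put $P_\chi=\prod_{x\in X}\tau_x(P_{\chi(x)})$. This projection commutes with $\A_X$, and $P_\chi h$ commutes with all $\tau_y(P_\kappa)$ for $h\in\A_X$. Hence
\begin{equation}\label{eq:comm}
[P_\chi h,P_{\chi'}h']=P_\chi P_{\chi'}[h,h'],\qquad h\in\A_X,\ h'\in\A_{X'}.
\end{equation}
This vanishes unless $X$ meets $X'$ and the two maps agree on $X\cap X'$.

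\begin{lemma}\label{lem:gates}
If $X$ is finite and connected and $\chi$ is injective, then $\Sm(P_\chi h)\in\g$ for every traceless $h\in\A_X$.
\end{lemma}
\begin{proof}
For non-empty $X'\subset X$ let $\mathfrak l(X')$ be the space of $h\in\A_{X'}$ with $\Sm(P_{\chi|X'}h)\in\g$. Since $\chi$ is injective, it agrees with a non-trivial translate of itself at no site. So \eqref{eq:comm} gives
\[
[\mathfrak l(X_1),\mathfrak l(X_2)]\subset\mathfrak l(X_1\cup X_2).
\]
In particular each $\mathfrak l(X')$ is a Lie algebra.

Let $X=\{0\}$ and $\kappa=\chi(0)$. Summing Lemma~\ref{lem:address} over the letters at the other active sites of the block gives $\Sm(P_\kappa\ketbra ba)\in\g$ for $a\ne b$. Thus $\mathfrak l(X)\supset\mathfrak{sl}_d$.

Let $X=\{0,y\}$ be an edge with colours $\kappa\ne\kappa'$, and let $\pi=\ketbra00$ act on $y$. The second part of Lemma~\ref{lem:address} gives $\Sm(P_\kappa\ketbra ba\otimes\pi)\in\g$. Its commutator with $\Sm(P_{\kappa'}h)$, for a traceless one-site $h$, is $\Sm(P_\chi\ketbra ba\otimes[\pi,h])$. So $\mathfrak l(X)$ contains a non-zero element of $\mathfrak{sl}_d\otimes\mathfrak{sl}_d$. This space is irreducible under commutators with one-site operators, so $\mathfrak l(X)$ contains all of it. Taking $\Tr[g^2]\neq0$ in the identity
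\begin{equation}\label{eq:square}
[g\otimes h,g\otimes h']=g^2\otimes[h,h'],
\end{equation}
and in its mirror image, gives the traceless one-site operators as well.

If $|X|>2$, remove a leaf of a spanning tree. This writes $X$ as the union of a smaller connected set and an edge, which share one site $z$. By induction and commutators, $\mathfrak l(X)$ contains $\mathfrak{sl}_d\otimes\A_{X\setminus\{z\}}$, with the first factor at $z$. By \eqref{eq:square} it contains all traceless operators.
\end{proof}

\subsection{Fluctuations of an arbitrary invariant state}

A state defines a probability measure on configurations, namely the statistics of a measurement in the chosen basis. We need this measure to have few repetitions and to contain markers. The first property can be arranged by choosing the basis, and the second by weak pulses.

\begin{lemma}\label{lem:basis}
Let $\omega$ be invariant, $\delta>0$, and $\mathcal V\subset\Z^D\setminus\{0\}$ finite. There are a basis and $q\ge3$ such that, for each $v\in\mathcal V$, the event
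\[
E_v=\{\xi_{je_1}=\xi_{je_1+v}\ \text{for}\ 0\le j\le q-2\}
\]
has probability less than $\delta$.
\end{lemma}
\begin{proof}
For $g\in U(d)$ let $\Pi_g$ project onto the span of the vectors $g|a\rangle\otimes g|a\rangle$. The event $E_v$ involves at least $n\ge(q-1)/3$ disjoint pairs of sites. Its probability, averaged over a Haar-random basis, is therefore at most the norm of $M_n=\int\Pi_g^{\otimes n}dg$. Since $M_n\geq 0$, we have, with $\ell=d^2$,
\[
\|M_n\|^\ell=\|M_n^\ell\|\le\int\|\Pi_{g_1}\cdots\Pi_{g_\ell}\|^n\,dg_1\cdots dg_\ell .
\]
The operator $M_1$ is $2/(d+1)$ times the symmetric projection, so $\|M_1\|<1$. Hence no non-zero vector is fixed by all $\Pi_g$. By analyticity, each non-zero vector is fixed only for a null set of $g$. Almost surely, then, each further $\Pi_{g_i}$ lowers the dimension of the common range until it is zero, and the product has norm less than one. Dominated convergence gives $\|M_n\|\to0$. Now sum over $v\in\mathcal V$.
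\end{proof}

\begin{lemma}\label{lem:markers}
Fix a basis, an integer $k$ and an invariant state $\omega$. There are protocols $\beta$, made of $k$ arbitrarily weak pulses, such that in the state $\omega\circ\beta$ all blocks are almost surely finite.
\end{lemma}
\begin{proof}
Let $\beta$ consist of $k$ pulses in the direction $e_1$, with terms ranging over a small ball. It acts on each row separately. Let $P_j$ project onto $0^j$ on the sites $1,\dots,j$ of a row. By the usual bound on iterated commutators \cite[Thm.~6.2.4]{BR}, $\beta(P_k)$ depends analytically on the terms. We claim that for every state $\nu$ of the row, $\nu(\beta(P_k))>0$ for almost all $\beta$.

Otherwise $\beta(P_k)\Omega=0$ for all these $\beta$, where $\Omega$ is the GNS vector of $\nu$. Let $\mathcal J_j$ be the set of local operators $h$ with
\[
[L_1,[\dots,[L_i,h]\dots]]\,\Omega=0
\]
for all $0\le i\le j$ and all sums $L_1,\dots,L_i$ of translates of two-site terms along the row. By the Leibniz rule, $\mathcal J_j$ is a left ideal. Differentiating with respect to the pulses gives $P_k\in\mathcal J_k$.

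Suppose that $P_j\in\mathcal J_j$ with $j\geq1$. Let $h_x=\ketbra0b\otimes\ketbra1s$ act on the sites $x,x+1$. Since $P_jh_x=0$ for $0\le x<j$,
\[
\Big[\sum_xh_x,P_j\Big]=\sum_{x=0}^jh_xP_j-P_jh_j .
\]
Hence $P_jh_j\in\mathcal J_{j-1}$, and so $P_{j-1}=\sum_{b,s}h_j^\dagger P_jh_j\in\mathcal J_{j-1}$. We arrive at $1\in\mathcal J_0$, which is absurd. This proves the claim.

Decompose the restriction of $\omega$ to a row into states $\nu$ that are ergodic under the shift of the row. By Fubini's theorem, almost every $\beta$ has $\nu(\beta(P_k))>0$ for almost all $\nu$. The state $\nu\circ\beta$ is ergodic, and so is its measure on configurations. Thus $0^k$ almost surely occurs infinitely often in both directions.
\end{proof}

\subsection{Placing the tiles}

\begin{proof}[Proof of Lemma~\ref{lem:tiling}]
Consider independent fair bits on $\Z^D$. There is an event $B$, depending only on the bits in a cube $\Gamma\supset\Lambda$, such that
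\begin{equation}\label{eq:rokhlin}
B\cap\tau_xB=\emptyset\ \text{ for } x\in(\Lambda-\Lambda)\setminus\{0\},\qquad 1-\epsilon\le|\Lambda|\Pr(B)\le1.
\end{equation}
The Rokhlin lemma for free actions of $\Z^D$ \cite{KW} gives a measurable event with these properties, for any $\epsilon$. To obtain $B$, approximate it by a local event and remove from the latter its translates by $x\in(\Lambda-\Lambda)\setminus\{0\}$.

We choose the parameters in the following order. Take $\delta$ with $6r|\Gamma|^2\delta<\epsilon$. Apply Lemma~\ref{lem:basis} to the average of the $\omega_i$, so that $\omega_i(E_v)<\delta$ for all $i$ and all non-zero $v\in(\Gamma-\Gamma)\cup\{e_1\}$. Take $p>q/\delta$. Take $k\ge2p+2q$, and large enough for the variance estimate below. Apply Lemma~\ref{lem:markers} to the average state, and put $\tilde\omega_i=\omega_i\circ\beta$. We take the pulses so weak that $\tilde\omega_i(E_v)<\delta$ and $|\tilde\omega_i(h)-\omega_i(h)|\le\epsilon\|h\|$ for $h\in\A_\Lambda$.

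Let the offset $o$ be uniformly random, and consider one of the states $\tilde\omega_i$. A constant word of length $q$ at a given position has probability less than $\delta$. A marker that meets the interval $[-p,p]$ of the row through the origin contains one of two fixed intervals of length $q$. So outside an event of probability $2\delta$, the interval $[-p,p]$ lies in a finite block. The residue $\theta$ of (depth of the origin)$\,-\,o$ modulo $p$ is uniform and independent of the configuration; here we give depth $0$ to sites in markers. The origin lies in a separator only if $\theta<q$. Otherwise the adjacent separators begin at $-\theta$ and $p-\theta$, and each is constant with probability less than $\delta$. Hence the origin is inactive with probability at most $5\delta$.

If $0$ and $v\ne0$ are active and have the same colour, the separator beginning at $-\theta$ agrees with its translate by $v$. For $v\in\Gamma-\Gamma$ this has probability less than $\delta$. By a union bound we can fix an offset $o$ and a finite set $\mathcal K$ of colours such that
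\[
P=\sum_{\chi:\Gamma\to\mathcal K\ \text{injective}}P_\chi
\qquad\text{satisfies}\qquad\tilde\omega_i(P)\ge1-\epsilon\quad\text{for all } i .
\]

For a function $f:\mathcal K\to\{0,1\}$ define the projection
\[
F=\sum_{\chi:\Gamma\to\mathcal K\ \text{injective}}[f\circ\chi\in B]\;P_\chi .
\]
It commutes with $\A_\Lambda$. Property (ii) follows from Lemma~\ref{lem:gates}. If a configuration satisfied both $F$ and $\tau_x(F)$, applying $f$ to its colours would give bits that lie in $B\cap\tau_xB$. So \eqref{eq:rokhlin} and \eqref{eq:comm} give (i).

For (iii), choose the values of $f$ independently and uniformly. Since $\chi$ is injective, $f\circ\chi$ consists of independent fair bits. For $h\in\A_\Lambda$ the mean of $\tilde\omega_i(Fh)$ over $f$ is therefore $\Pr(B)\,\tilde\omega_i(Ph)$. Multiplied by $|\Lambda|$, this is within $3\epsilon\|h\|$ of $\omega_i(h)$.

Two sites of one row with the same colour are separated by a marker. By translation invariance, each colour has probability at most $1/k$. The terms of $F$ belonging to $\chi$ and $\chi'$ are independent unless these maps share a colour. Also $|\tilde\omega_i(P_\chi h)|\le\|h\|\,\tilde\omega_i(P_\chi)$. Hence
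\[
\mathrm{Var}_f\,\tilde\omega_i(Fh)\le\|h\|^2\sum_{\chi,\chi'\ \text{share a colour}}\tilde\omega_i(P_\chi)\,\tilde\omega_i(P_{\chi'})\le\frac{|\Gamma|^2}{k}\|h\|^2 .
\]
Apply Chebyshev's inequality to all $i$ and all matrix units of $\A_\Lambda$. If $k$ exceeds a bound depending only on $d,r,\Lambda,\Gamma$ and $\epsilon$, some $f$ makes $|\Lambda|\,\tilde\omega_i(Fh)$ differ from its mean by at most $\epsilon\|h\|$ for all $i$ and $h$. This is (iii) with $4\epsilon$ in place of $\epsilon$, which suffices.
\end{proof}

\end{document}
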